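# The price of uncertainty in chance-constrained linear complementarity problems

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 90C33, 90C15, 90C31, 60G15.

*Key words and phrases.* Linear complementarity problems, chance constraints, vanishing noise, equilibrium selection, majorizing measures.

ABSTRACT. A chance-constrained linear complementarity problem (LCP) asks for the least relaxation of complementarity that can be met with a prescribed probability. We study the size of this relaxation for a known matrix, a regular Gaussian vector with noise level $\varepsilon$, and a probability level of at least $3/4$. If the nominal LCP is solvable and strictly feasible, we compute the first-order term as $\varepsilon\to0$ and give a criterion by which nominal solutions are selected. Up to universal factors, this term is given by a majorizing measure integral. For a P-matrix, the measure is the nominal solution itself. For the joint model with a positive definite matrix and a nonzero nominal solution, we also compute the term of order $\varepsilon^2\log(1/\varepsilon)$, which does not depend on the probability level. For positive semi-definite S-matrices, we describe the least relaxation at every noise level, up to a universal rescaling of $\varepsilon$. We apply the results to a Cournot oligopoly.

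## 1. Introduction

Linear complementarity problems (LCPs) describe equilibria of markets, games, and mechanical systems (Cottle et al. 2009). If a decision is taken before the data are observed, exact complementarity is usually impossible, and one minimizes some measure of its violation. Examples are the expected residual (Chen and Fukushima 2005) and the worst-case gap (Krebs and Schmidt 2022; Xie and Shanbhag 2016).

Chance constraints offer a further option. Drnach et al. (2022) and Shirai et al. (2023) impose them on the single conditions of a complementarity system. Henrion and Schmidt (2026) introduce a joint and a separate model for the whole LCP, both of which minimize a relaxation parameter $\rho$. Under definiteness assumptions, they prove existence of solutions and, for the separate Gaussian model, convexity and optimality conditions. In their Cournot example, a firm that is idle in the nominal equilibrium becomes active, and the set of active firms appears not to depend on the probability level.

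We ask how large the optimal $\rho$ is and how the optimal decision relates to the nominal solutions. To the best of our knowledge, these questions have not been considered before. The closest quantitative results concern chance-constrained programs of fixed dimension whose probability level tends to one (Blanchet et al. 2024; Deo and Murthy 2025; Tong et al. 2022). Our expansions keep the level fixed, and our two-sided estimates are uniform in the level, the dimension, and the covariance matrix.

We build on two classical theories. First, min–max formulae over solutions and multipliers are a standard pattern in sensitivity analysis (Bonnans and Shapiro 2000). Second, the majorizing measure theorem of Fernique (1975) and Talagrand (1987) describes Gaussian maxima in metric terms. The averaged integral that we use belongs to this theory; see Bednorz (2015) and Borst et al. (2021). So do fixed-point arguments that balance such integrals (Mendel and Naor 2013). Proposition 7 adapts these tools, and we do not claim it as a new result on Gaussian processes.

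Throughout, the matrix is known, the vector is regular Gaussian with noise level $\varepsilon$, and the probability level is at least $3/4$. Our contributions are as follows.

(i) For every solvable and strictly feasible LCP and for both models, we compute the limit of $\rho/\varepsilon$ and a function that all limits of optimal decisions minimize. For positive semi-definite matrices, the separate model selects the nominal solution of least variance, whereas the joint model need not; see Section 3.

(ii) For the joint model with a positive definite matrix and a nonzero nominal solution, we show that a failure of strict complementarity displaces the solution by the order $\varepsilon\sqrt{\log(1/\varepsilon)}$. The leading term does not depend on the probability level; see Section 4.

(iii) We determine the limit in (i) up to universal factors. The formula measures how nominal solutions or their multipliers are spread over the index set, with distances given by the correlations; see Section 5.

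(iv) For positive semi-definite S-matrices, we obtain two-sided estimates at every noise level, together with a feasible point that solves a deterministic system. They are tight up to universal factors in $\rho$ and in the noise level; see Section 6.

(v) For Cournot oligopolies with equicorrelated costs, we express the limit in (i) by an entropy of the market shares, up to an explicit additive error. For small noise, we also prove the activity pattern mentioned above for the joint model; see Section 7.

## 2. Problem Statement

### 2.1. The Two Models.

Let $M\in\mathbb R^{n\times n}$ and let $q^\xi$ be a random vector. We consider the joint model
$$\min_{z\ge0,\ \rho\ge0}\ \rho\quad\text{s.t.}\quad \mathbb P\big(q^\xi+Mz\ge0,\ z^\top(q^\xi+Mz)\le\rho\big)\ge p \tag{1}$$
and the separate model
$$\min_{z\ge0,\ \rho\ge0}\ \rho\quad\text{s.t.}\quad \mathbb P(q^\xi+Mz\ge0)\ge p,\quad \mathbb P\big(z^\top(q^\xi+Mz)\le\rho\big)\ge p \tag{2}$$
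of Henrion and Schmidt (2026). The following assumption holds in the entire paper.

**Assumption 1.** *We have $p\in[3/4,1)$ and $q^\xi=\mu+\varepsilon\zeta$ with $\varepsilon>0$ and $\zeta\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal.*

Equal variances are no restriction. For a positive diagonal matrix $E$, replacing $(z,q^\xi,M)$ by $(Ez,E^{-1}q^\xi,E^{-1}ME^{-1})$ preserves both models and all matrix classes used below. Definiteness of $M$ does not include symmetry.

We denote the optimal values by $\rho^{\rm joint}(\varepsilon)$ and $\rho^{\rm sep}(\varepsilon)$, and $\bullet$ stands for either model. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and set
$$\bar\Phi:=1-\Phi,\qquad \theta:=\Phi^{-1}(p)>2/3,\qquad \theta':=\Phi^{-1}\big((1+p)/2\big).$$
Log-concavity of $\bar\Phi$ gives $\bar\Phi(k\theta)\le2^{k-1}(1-p)^k\le2^{1-k}(1-p)$ for $k\ge1$. In particular, $\theta'\le2\theta$. We further write
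$$w(z):=\mu+Mz,\qquad g(z):=z^\top w(z),\qquad \|z\|_\Sigma:=\sqrt{z^\top\Sigma z}.$$
The nominal LCP has the feasible set $\mathcal F:=\{z\ge0\mid w(z)\ge0\}$ and the solution set $\mathcal S:=\{z\in\mathcal F\mid g(z)=0\}$.

The set of safe margins
$$W:=\{a\in\mathbb R^n\mid\mathbb P(\zeta+a\ge0)\ge p\}=\{a\in\mathbb R^n\mid\mathbb P(\zeta\le a)\ge p\}$$
is convex (Prékopa 1995) and contained in $[\theta,\infty)^n$. For $z\ge0$, let $c(z):=\inf_{a\in W}z^\top a$. We also define
$$\mathcal T^{\rm joint}:=\{(z,a,t)\mid\mathbb P(\zeta+a\ge0,\ z^\top\zeta\le t)\ge p\},$$
$$\mathcal T^{\rm sep}:=\{(z,a,t)\mid a\in W,\ t\ge\theta\|z\|_\Sigma\}\supseteq\mathcal T^{\rm joint}.$$
A pair with $z\ge0$ and $\rho=g(z)+\varepsilon t$ is feasible if and only if $(z,w(z)/\varepsilon,t)\in\mathcal T^\bullet$. In this case,
$$\rho\ \ge\ g(z)\ \ge\ \varepsilon c(z)\ \ge\ \varepsilon\theta\|z\|_1\ \ge\ \varepsilon\theta\|z\|_\Sigma. \tag{3}$$
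The feasible sets are closed by Corollary 8 of Henrion and Schmidt (2026). Thus, (3) shows that each model has a solution whenever it is feasible, for any matrix $M$.

### 2.2. Comparison and Stability.

We use the inequality of Landau and Shepp (1970): if $C$ is closed and convex, $x>0$, and $\lambda\ge1$, then
$$\mathbb P(\zeta\in C)\ge\Phi(x)\quad\Longrightarrow\quad\mathbb P(\zeta\in\lambda C)\ge\Phi(\lambda x). \tag{4}$$

**Lemma 1.** *(a) Let $\lambda\ge\theta'/\theta$. A pair that is feasible for (2) at the noise level $\lambda\varepsilon$ is feasible for (1) at the noise level $\varepsilon$. Hence,*
$$\rho^{\rm sep}(\varepsilon)\le\rho^{\rm joint}(\varepsilon)\le\rho^{\rm sep}(\varepsilon\theta'/\theta).$$

*(b) For every $\delta>0$, there is an $\eta>0$ such that $(z,a,t)\in\mathcal T^\bullet$ and $\|z'-z\|_\Sigma\le\eta$ imply $(z',(1+\delta)a,(1+\delta)t+\delta)\in\mathcal T^\bullet$.*

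*Proof.* (a) By (4), each of the two events in (2) has probability at least $\Phi(\lambda\theta)\ge(1+p)/2$ at the noise level $\varepsilon$. Their intersection thus has probability at least $p$.

(b) For the separate model, take $\eta=\delta/\theta$. For the joint model, (4) shows that the event belonging to $(z,(1+\delta)a,(1+\delta)t)$ has probability at least $\Phi((1+\delta)\theta)$. Since $\mathbb P((z'-z)^\top\zeta>\delta)\le\eta^2/\delta^2$, it suffices to choose $\eta^2/\delta^2\le\Phi((1+\delta)\theta)-p$. □

## 3. The Vanishing-Noise Limit

If $\rho^\bullet(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$, then the optimal decisions satisfy $w(z)>0$ and, by (3), accumulate in $\mathcal S$. The next assumption is therefore necessary for a linear rate.

**Assumption 2.** *The set $\mathcal S$ is non-empty, and $w(y)>0$ holds for some $y\ge0$.*

For $z\in\mathcal S$, the Lagrange multipliers of the constraint $w(z)\ge0$ in the problem $\min_{\mathcal F}g$ form the polyhedron
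$$\Lambda(z):=\{u\ge0\mid s:=w(z)+M^\top(z-u)\ge0,\ u^\top w(z)=0,\ s^\top z=0\}.$$
It contains $z$. Since $\nabla g(z)=M^\top u+s$, all $u\in\Lambda(z)$ and $y\ge0$ satisfy
$$z^\top w(y)+y^\top w(z)=\nabla g(z)^\top(y-z)=u^\top w(y)+s^\top y\ge u^\top w(y). \tag{5}$$
In particular, $\Lambda(z)$ is compact under Assumption 2. We define
$$h_z(a):=\max_{u\in\Lambda(z)}u^\top a,\qquad \pi^\bullet(z):=\inf\{h_z(a)+t\mid(z,a,t)\in\mathcal T^\bullet\}.$$

**Theorem 2.** *Let $M$ be arbitrary and let Assumption 2 hold. Then both models are solvable for small $\varepsilon$, and*
$$\lim_{\varepsilon\to0}\frac{\rho^\bullet(\varepsilon)}{\varepsilon}=\min_{z\in\mathcal S}\pi^\bullet(z).$$
*Optimal decisions stay bounded as $\varepsilon\to0$, and each of their accumulation points minimizes $\pi^\bullet$ over $\mathcal S$. Moreover,*
$$\pi^{\rm sep}(z)=\max_{u\in\Lambda(z)}c(u)+\theta\|z\|_\Sigma. \tag{6}$$

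*Proof.* Fix $z\in\mathcal S$, $(z,a,t)\in\mathcal T^\bullet$, and $\delta>0$. Consider the linear program
$$\min_v\ \nabla g(z)^\top v\quad\text{s.t.}\quad v_i\ge0\ \text{ if }z_i=0,\qquad (Mv)_i\ge(1+\delta)a_i\ \text{ if }w_i(z)=0.$$
Its dual feasible set is $\Lambda(z)$, so it has a solution $v$ with value $(1+\delta)h_z(a)$. For small $\varepsilon$, the point $y:=z+\varepsilon v$ satisfies $y\ge0$, $w(y)\ge\varepsilon(1+\delta)a$, and
$$g(y)=\varepsilon(1+\delta)h_z(a)+\varepsilon^2v^\top Mv.$$
By Lemma 1(b), it is feasible with $\rho=g(y)+\varepsilon((1+\delta)t+\delta)$. Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain
$$\limsup_{\varepsilon\to0}\rho^\bullet(\varepsilon)/\varepsilon\le\inf_{\mathcal S}\pi^\bullet<\infty. \tag{7}$$

Now let $\varepsilon_k\to0$ and let $z^k$ be optimal with value $\rho_k=g(z^k)+\varepsilon_kt_k$. Set $a^k:=w(z^k)/\varepsilon_k$. By (3) and (7), the sequence $z^k$ is bounded and $g(z^k)\to0$. We pass to any convergent subsequence. Its limit $z$ lies in $\mathcal S$. For each index $i$, we have
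$$z^k_iw_i(z^k)\ge(1-o(1))\big(z_iw_i(z^k)+z_i^kw_i(z)\big).$$
Indeed, if $z_i>0$, then $w_i(z)=0$ and $z_i^k/z_i\to1$. The case $w_i(z)>0$ is symmetric, and otherwise the right-hand side vanishes. Summing over $i$ and using (5) gives $g(z^k)\ge(1-o(1))\varepsilon_kh_z(a^k)$.

For large $k$, Lemma 1(b) yields $(z,(1+\delta)a^k,(1+\delta)t_k+\delta)\in\mathcal T^\bullet$. Consequently,
$$\pi^\bullet(z)\le(1+\delta)\big(h_z(a^k)+t_k\big)+\delta\le(1+\delta+o(1))\rho_k/\varepsilon_k+\delta.$$
Thus $\pi^\bullet(z)\le\liminf_k\rho_k/\varepsilon_k$. Together with (7), this proves the claims on values and decisions. Finally, (6) follows from the minimax theorem because $W$ is convex and $\Lambda(z)$ is convex and compact. □

We call $z\in\mathcal S$ nondegenerate if $z+w(z)>0$ and the principal submatrix of $M$ on the support of $z$ is nonsingular.

**Corollary 3.** *Let Assumption 2 hold.*

*(a) If $M$ is a P-matrix or if $z\in\mathcal S$ is nondegenerate, then $\Lambda(z)=\{z\}$.*

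*(b) If $M$ is positive semi-definite, then $\Lambda(z)=\mathcal S$ for all $z\in\mathcal S$. Hence,*
$$\lim_{\varepsilon\to0}\frac{\rho^{\rm sep}(\varepsilon)}{\varepsilon}=\max_{u\in\mathcal S}c(u)+\theta\min_{z\in\mathcal S}\|z\|_\Sigma,$$
*and the solutions of (2) converge to the unique minimizer of $\|\cdot\|_\Sigma$ over $\mathcal S$.*

*Proof.* For $u\in\Lambda(z)$ and every $i$, complementarity gives
$$(u-z)_i\big(M^\top(u-z)\big)_i=(u_i-z_i)(w_i(z)-s_i)=-u_is_i\le0. \tag{8}$$
For a P-matrix, this forces $u=z$. If $z$ is nondegenerate with support $A$, then $u$ vanishes outside of $A$ and $s_A=0$. Thus $M_{AA}^\top(u-z)_A=0$, and again $u=z$.

Let $M$ be positive semi-definite. Summing (8) yields $u^\top s=0$ and $(M+M^\top)(u-z)=0$. Hence $s=w(u)$ and $u\in\mathcal S$. Conversely, every $u\in\mathcal S$ satisfies
$$0\le(u-z)^\top M(u-z)=-u^\top w(z)-z^\top w(u).$$
All three terms therefore vanish, so that again $s=w(u)$ and $u\in\Lambda(z)$. The remaining claims follow from (6) and the convexity of $\mathcal S=\Lambda(z)$. □

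The two cases behave in opposite ways. Among nondegenerate solutions, the separate model chooses one with the least value of $c(z)+\theta\|z\|_\Sigma$ and pays this value. In the monotone case, it pays for the *largest* value of $c$ on $\mathcal S$, while the selection depends on the variance alone, as in Tikhonov regularization.

For $n=1$, $M=1$, and $\mu=-1$, the limits are $\pi^{\rm sep}=2\theta$ and $\pi^{\rm joint}=2\theta'$. Hence, the factor in Lemma 1(a) is optimal. The two models may also select different solutions.

**Example 4.** Let $b=(1,2)^\top$, $M=bb^\top$, $\mu=-b$, and $\Sigma=I$. Then $\mathcal S=\{z\ge0\mid b^\top z=1\}$, and the separate model selects $b/5$. Since $h_z(a)=\max\{a_1,a_2/2\}$, the value $\pi^{\rm joint}(b/5)$ is attained at some $a=\alpha b$ and $t$ with $\alpha,t>0$. Move $z$ within $\mathcal S$ in the direction $(2,-1)^\top/\sqrt5$. The derivative of $\mathbb P(\zeta+\alpha b\ge0,\ z^\top\zeta\le t)$ at $z=b/5$ in this direction is
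$$-\sqrt5\,\phi(\sqrt5t)\int_{-\sqrt5(\alpha+t)/2}^{2\sqrt5(\alpha+t)}y\,\phi(y)\,\mathrm dy\ne0.$$
A small move in the opposite direction thus allows us to decrease $t$. Therefore, $b/5$ is not an accumulation point of solutions of (1).

## 4. The Second-Order Term

In this section, $M$ is positive definite. Then Assumption 2 holds and $\mathcal S$ consists of one point $z^0$. With $w^0:=w(z^0)$, we partition the indices into
$$A:=\{i\mid z^0_i>0\},\qquad D:=\{i\mid z^0_i=w^0_i=0\},\qquad N:=\{i\mid w^0_i>0\}.$$
For $j\in D$, let $\tau_j>0$ be the conditional standard deviation of $\zeta_j$ given $\zeta_A$. Consider
$$Q:=\min_v\ v^\top Mv\quad\text{s.t.}\quad(Mv)_A=0,\quad(Mv)_D\ge\tau,\quad v_D\ge0,\quad v_N=0. \tag{9}$$
Eliminating $v_A$ leads to a positive definite Schur complement, which maps some nonnegative vector to a positive one (Cottle et al. 2009, Lemma 3.1.3). Hence (9) is feasible and has a unique solution $v^*$. This solution does not depend on $p$, and it vanishes if and only if $D=\emptyset$.

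**Theorem 5.** *Let $M$ be positive definite, let $z^0\ne0$, and let $z^\varepsilon$ be optimal for (1). With $L:=\log(1/\varepsilon)$, we have*
$$z^\varepsilon=z^0+\varepsilon\sqrt{2L}\,\big(v^*+o(1)\big),\qquad \rho^{\rm joint}(\varepsilon)=\varepsilon\,\pi^{\rm joint}(z^0)+2\varepsilon^2L\,\big(Q+o(1)\big)$$
*as $\varepsilon\to0$. Moreover, $z^\varepsilon_N=0$ for all sufficiently small $\varepsilon$.*

*Proof.* Constants in this proof may depend on $M$, $\mu$, $\Sigma$, and $p$. For $z=z^0+x$ and $a=w(z)/\varepsilon$, expanding $g$ gives
$$\rho=g(z)+\varepsilon t=\varepsilon\big((z^0_A)^\top a_A+t\big)+(w^0)^\top z+x^\top Mx. \tag{10}$$
For $r\in(1/2,1)$, we define
$$\mathcal E(b,t):=\{\zeta_A+b\ge0,\ (z^0)^\top\zeta\le t\},\qquad V(r):=\min\{(z_A^0)^\top b+t\mid\mathbb P(\mathcal E(b,t))\ge r\}.$$
The minimum exists because all feasible $b$ and $t$ are nonnegative. We need three estimates.

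First, lowering $t$ by $\eta\|z^0\|_\Sigma$ reduces the probability by at most $\eta$. Together with (4), this shows for $r\le r'$ that
$$\|z^0\|_\Sigma\,(r'-r)\le V(r')-V(r)\le V(r)\left(\frac{\Phi^{-1}(r')}{\Phi^{-1}(r)}-1\right). \tag{11}$$

Second, for bounded $t$ and for $y,y'$ close to $z^0$, we have
$$\mathbb P\big(\{y^\top\zeta\le t\}\,\triangle\,\{y'^\top\zeta\le t\}\big)=O(\|y-y'\|). \tag{12}$$
To see this, write $y^\top\zeta=\sigma X$ and $y'^\top\zeta=\sigma'X+\beta Y$ with independent standard Gaussians $X,Y$ and $|\sigma-\sigma'|+|\beta|=O(\|y-y'\|)$. Given $Y$, the event in (12) confines $X$ to an interval of length $O(\|y-y'\|(1+|Y|))$.

Third, if $(b,t)$ is bounded, then $\zeta_A$ is bounded on $\mathcal E=\mathcal E(b,t)$, and so is the conditional mean of $\zeta_j$ given $\zeta_A$. Hence, there is a constant $C$ with
$$\bar\Phi\Big(\frac{a_j+C}{\tau_j}\Big)\le\mathbb P(\zeta_j<-a_j\mid\mathcal E)\le\bar\Phi\Big(\frac{a_j-C}{\tau_j}\Big)\qquad(j\in D). \tag{13}$$

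*Upper bound.* Fix $\delta>0$ and let $(b,t)$ attain $V(p+\varepsilon L^{3/4})$. These pairs are bounded. Let $e$ be supported on $A$ with $M_{AA}e_A=b$, and put
$$x:=(1+\delta)\varepsilon\sqrt{2L}\,v^*+\varepsilon e.$$
For small $\varepsilon$, we have $z\ge0$, $z_N=0$, and $a_A=b$. On $D$, we have $a_j\ge(1+\delta)\tau_j\sqrt{2L}-O(1)$, and on $N$ the margins are positive and of order $1/\varepsilon$. By (12) and (13), the probability in (1) is at least
$$p+\varepsilon L^{3/4}-O(\varepsilon\sqrt L)-o(\varepsilon)\ge p.$$
Since $\delta$ is arbitrary, (10) and (11) give
$$\rho^{\rm joint}(\varepsilon)\le\varepsilon V(p)+2\varepsilon^2L\,(Q+o(1)). \tag{14}$$

*Lower bound.* Now let $z=z^\varepsilon$ and $t$ be optimal. Then $x\to0$ by Theorem 2, and $(a_A,t)$ is bounded by (10) and (14). Let $\eta$ be the probability that $\mathcal E(a_A,t)$ occurs and $\zeta_j<-a_j$ for some $j\in D$. Feasibility and (12) imply
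$$\mathbb P(\mathcal E(a_A,t))\ge p-O(\|x\|)+\eta.$$
From (10) and (11), we obtain
$$\varepsilon\|z^0\|_\Sigma\,\eta+(w^0)^\top z+x^\top Mx\le\rho^{\rm joint}(\varepsilon)-\varepsilon V(p)+O(\varepsilon\|x\|). \tag{15}$$
With (14), this yields $\|x\|=O(\varepsilon\sqrt L)$, $\eta=O(\varepsilon L)$, and $z_N=O(\varepsilon^2L)$. By (13), the bound on $\eta$ forces $a_j\ge(1-o(1))\tau_j\sqrt{2L}$ for $j\in D$.

Since $Mx=\varepsilon a$ on $A\cup D$, every accumulation point $v$ of $x/(\varepsilon\sqrt{2L})$ is feasible for (9). By (14) and (15), it satisfies $v^\top Mv\le Q$, so that $v=v^*$. Now (15) shows that (14) holds with equality, and Theorem 2 identifies $V(p)$ with $\pi^{\rm joint}(z^0)$.

*The indices in $N$.* Suppose that $\omega:=\|z_N\|_1>0$. Set $z_N$ to zero, restore $w_A$ by changing $z_A$, and then add a multiple of $v^*$ of order $\omega$ so that no entry of $w_D$ is smaller than before. For small $\varepsilon$, the new point $z'$ is nonnegative and $\|z'-z\|=O(\omega)$.

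The margins on $N$ change by $O(\omega/\varepsilon)$ in a region where the Gaussian density is $O(\varepsilon)$. With (12), the probability in (1) therefore drops by $O(\omega)$. On the other hand, it grows in $t$ at a rate bounded away from zero. Indeed, with $\mathbf 1$ denoting the vector of ones, the set $\{\zeta\ge-\theta\mathbf 1\}$ contains the ball of radius $\theta$ around the bounded point $t\mathbf 1/\|z'\|_1$ of the hyperplane $z'^\top\zeta=t$. Raising $t$ by $O(\omega)$ thus restores feasibility. By (10), the total change of $\rho$ is $-(w^0)^\top z+o(1)\,\omega$. This is negative for small $\varepsilon$, which contradicts optimality. □

## 5. Dimension-Free Estimates

The limit in Theorem 2 still involves multivariate Gaussian probabilities, which we now eliminate. We equip the index set with the metric
$$d_{ij}:=\big(\mathbb E(\zeta_i-\zeta_j)^2\big)^{1/2}=\sqrt{2-2\Sigma_{ij}}\le2$$
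and write $B(i,r):=\{j\mid d_{ij}\le r\}$. A point $m$ of the unit simplex $\Delta$ is regarded as a probability measure on the indices. We define
$$\gamma_i(m):=\int_0^2\sqrt{\log\frac1{(1-p)\,m(B(i,r))}}\ \mathrm dr,\qquad \Gamma(z):=\sum_{i:\,z_i>0}z_i\,\gamma_i\Big(\frac z{\|z\|_1}\Big) \tag{16}$$
for $z\ge0$, with $\Gamma(0)=0$. Each integral is a sum of at most $n$ elementary terms. The function $\gamma_i:\Delta\to(0,\infty]$ is continuous, and it is finite exactly where $m_i>0$. Since $m(B(i,r))\ge m_i$, the function $\Gamma$ is bounded on $\Delta$.

Let $\gamma^0_i$ denote the integral in (16) without the factor $1-p$. We cite the following result of Fernique (1975) and Talagrand (1987).

**Theorem 6.** *There is a universal constant $K_0$ such that every non-empty index set $T$ satisfies*
$$K_0^{-1}\,\mathbb E\max_{i\in T}\zeta_i\ \le\ \min_{m\in\Delta}\max_{i\in T}\gamma_i^0(m)\ \le\ K_0\,\mathbb E\max_{i\in T}\zeta_i.$$

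The usual statement requires $m$ to be supported on $T$. This is immaterial, since moving each atom to a nearest point of $T$ at most doubles $\gamma^0_i$ for $i\in T$. We also use Gaussian concentration (Ledoux 2001): the probability that $\max_{i\in T}\zeta_i$ exceeds its mean by at least $x>0$ is at most $e^{-x^2/2}$, and the same bound holds for the lower tail.

**Proposition 7.** *Let $K_1:=4K_0+10$.*

*(a) If $m\in\Delta$ and $m>0$, then $K_1\gamma(m)\in W$.*

*(b) For every $a\in W$, there is a $\nu\in\Delta$ with $\gamma(\nu)\le K_1a$.*

*(c) For every $z\ge0$, we have $\Gamma(z)/(3K_1)\le c(z)\le2K_1\Gamma(z)$.*

*Proof.* Put $\ell:=\sqrt{\log(1/(1-p))}>1$, so that $\gamma_i\ge2\ell$. From $1-p\ge\phi(\theta+1)$ and $\theta>2/3$, we get $\ell\le3\theta$.

(a) For $k\ge1$, let $T_k:=\{i\mid\gamma_i(m)\le2^k\ell\}$. Theorem 6 and concentration give
$$\mathbb P\Big(\max_{i\in T_k}\zeta_i>(K_0+1)2^k\ell\Big)\le(1-p)^{4^k/2}.$$
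These bounds sum to at most $1-p$. The least $k$ with $i\in T_k$ satisfies $2^k\ell\le2\gamma_i(m)$. Hence $\zeta\le2(K_0+1)\gamma(m)$ with probability at least $p$.

(b) This time, let $T_k:=\{i\mid a_i\le2^k\theta\}$ for $k\ge1$. If $T_k\ne\emptyset$, then $\max_{i\in T_k}\zeta_i\le2^k\theta$ with probability at least $3/4>e^{-1/2}$. The mean of this maximum is therefore at most $2^k\theta+1\le2^{k+1}\theta$. Choose $m^k\in\Delta$ with $\gamma_i^0(m^k)\le K_02^{k+1}\theta$ on $T_k$, and set $\nu:=\sum_{k\ge1}2^{-k}m^k$. For $i\in T_k$,
$$\gamma_i(\nu)\le\gamma_i^0(m^k)+2\sqrt{k\log2}+2\ell\le(2K_0+5)2^k\theta.$$
The least such $k$ satisfies $2^k\theta\le2a_i$, which proves the claim.

(c) By homogeneity, let $z=m\in\Delta$. The measure $m':=(m+\mathbf 1/n)/2$ is positive and satisfies $\gamma(m')\le2\gamma(m)$. Thus (a) gives the upper bound.

For the lower bound, let $a\in W$ and take $\nu$ from (b). On the support of $m$, define $X_i(r):=\nu(B(i,r))/m(B(i,2r))$. Since $i\in B(j,r)$ implies $B(j,r)\subseteq B(i,2r)$, we have
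$$\sum_im_iX_i(r)=\sum_j\nu_j\sum_{i\in B(j,r),\,m_i>0}\frac{m_i}{m(B(i,2r))}\le1.$$
Moreover, $\log x\le x^2$ yields
$$\sqrt{\log\frac1{(1-p)\,m(B(i,2r))}}\le\sqrt{\log\frac1{(1-p)\,\nu(B(i,r))}}+X_i(r).$$
We integrate over $r\in[0,1]$ and average with respect to $m$. This gives
$$\Gamma(m)\le2m^\top\gamma(\nu)+2\le3m^\top\gamma(\nu)\le3K_1m^\top a.\qquad\square$$

From now on, let $K:=8K_1$. This constant is independent of $n$, $M$, $\mu$, $\Sigma$, and $p$.

**Theorem 8.** *Under Assumption 2, both models satisfy*
$$\frac{\Gamma^*}K\le\lim_{\varepsilon\to0}\frac{\rho^\bullet(\varepsilon)}\varepsilon\le K\,\Gamma^*,\qquad\text{where}\quad\Gamma^*:=\inf_{z\in\mathcal S}\ \sup_{u\in\Lambda(z)}\Gamma(u).$$
*In particular, $\Gamma^*=\Gamma(z^0)$ for a P-matrix with nominal solution $z^0$, and $\Gamma^*=\sup_{\mathcal S}\Gamma$ for a positive semi-definite matrix.*

*Proof.* Since $z\in\Lambda(z)$ and $\theta\|z\|_\Sigma\le c(z)$, formula (6) shows that $\pi^{\rm sep}(z)$ lies between $\max_{\Lambda(z)}c$ and twice this value. By Lemma 1(a), the joint limit lies between the separate limit and twice that limit. The claim now follows from Proposition 7(c) and Corollary 3. □

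## 6. Arbitrary Noise Levels

How small $\varepsilon$ must be for Theorem 8 to be informative depends on the instance. For monotone problems, we can dispense with the limit. The idea is to let the decision serve as its own majorizing measure. For $s>0$, consider the deterministic system
$$z=\lambda m,\quad\lambda\ge0,\quad m\in\Delta,\qquad w(z)\ge s\gamma(m),\qquad z^\top\big(w(z)-s\gamma(m)\big)=0. \tag{17}$$
The inequality forces $m>0$. Thus, unless $z=0$, the system consists of the $n$ equations
$$\mu+Mz=s\,\gamma(z/\|z\|_1).$$
We also define the nondecreasing function
$$R(s):=\sup_{u\in\mathcal F}\ \big(s\,\Gamma(u)-g(u)\big).$$
Recall that $M$ is an S-matrix if $Mx>0$ for some $x\ge0$. Every positive definite matrix has this property.

**Theorem 9.** *Let $M$ be a positive semi-definite S-matrix, and let $\mu$ and $\varepsilon>0$ be arbitrary.*

*(a) System (17) is solvable for every $s>0$.*

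*(b) Let $z$ solve (17). If $s\ge K\varepsilon$, then $(z,2g(z))$ is feasible for (1). If $s\le\varepsilon/K$, then $g(z)\le\rho^{\rm sep}(\varepsilon)$.*

*(c) We have*
$$R(\varepsilon/K)\le\rho^{\rm sep}(\varepsilon)\le\rho^{\rm joint}(\varepsilon)\le R(K\varepsilon).$$

*Proof.* (a) For $k\in\mathbb N$, the map
$$H(m,\lambda):=w(\lambda m)-s\min\{\gamma(m),k\mathbf 1\}$$
is continuous on $\Delta\times[0,k]$. By Brouwer's theorem, the variational inequality for $(H,m^\top H)$ on this set has a solution $(m^k,\lambda_k)$. With $\beta_k:=(m^k)^\top H(m^k,\lambda_k)$, this means
$$H(m^k,\lambda_k)\ge\beta_k\mathbf 1,\qquad\beta_k(\lambda-\lambda_k)\ge0\quad\text{for all }\lambda\in[0,k].$$
Since $\Gamma$ is bounded on $\Delta$, we have $\beta_k=\lambda_k(m^k)^\top Mm^k+O(1)$. In particular, $\beta_k$ is bounded from below.

Suppose that $\lambda_k\to\infty$ and $m^k\to m$ along a subsequence. Then $\beta_k\le0$, whence $m^\top Mm=0$. Moreover, $w(\lambda_km^k)\ge\beta_k\mathbf 1$ gives $Mm\ge0$. Semi-definiteness yields $M^\top m=-Mm\le0$. This is impossible because $m^\top Mx>0$ for some $x\ge0$.

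Hence $\lambda_k$ is bounded. For large $k$, we thus have $\lambda_k<k$, so that $\beta_k\ge0$ and $\lambda_k\beta_k=0$. The inequality $s\min\{\gamma(m^k),k\mathbf 1\}\le w(\lambda_km^k)$ shows that the truncation is inactive for large $k$. Then $(m^k,\lambda_k)$ solves (17).

(b) and (c). Let $y$ be feasible for (2) and let $u\in\mathcal F$. From $(y-u)^\top M(y-u)\ge0$ and Proposition 7(c), we obtain
$$g(y)+g(u)\ge u^\top w(y)+y^\top w(u)\ge\varepsilon c(u)\ge\frac{\varepsilon\,\Gamma(u)}{3K_1}.$$
Therefore, $\rho^{\rm sep}(\varepsilon)\ge R(\varepsilon/(3K_1))$. A solution $z$ of (17) lies in $\mathcal F$ and satisfies $g(z)=s\Gamma(z)$. Hence,
$$g(z)\le R(2s),\qquad 2g(z)\le R(3s). \tag{18}$$
This proves the lower bounds in (b) and (c).

Finally, let $s\ge2K_1\varepsilon$. Proposition 7(a) gives $w(z)\in2\varepsilon W$, and thus $g(z)\ge2\varepsilon\theta\|z\|_\Sigma$. Consequently, $(z,2g(z))$ is feasible for (2) at the noise level $2\varepsilon$. By Lemma 1(a), it is feasible for (1) at the noise level $\varepsilon$. Choosing $s=2K_1\varepsilon$ in (18) proves the upper bound in (c). □

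**Remark 10.** By (b), a solution of (17) with $s=K\varepsilon$ is feasible for the joint model with a relaxation of at most $2\rho^{\rm joint}(K^2\varepsilon)$. Measuring conservatism by a rescaling of the uncertainty is customary in robust optimization (Ben-Tal et al. 2009). It is natural here because $\rho^\bullet(\varepsilon)=0$ holds if and only if $\mathbb P(q^\xi\ge0)\ge p$. A purely multiplicative estimate would have to locate this threshold exactly.

## 7. Case Study: Market Shares in a Cournot Oligopoly

In the oligopoly of Henrion and Schmidt (2026), $z_i$ is the output of firm $i$, and $q_i^\xi$ is its marginal cost minus the demand intercept. The matrix is a positive multiple of $I+J$, where $J$ is the matrix of ones, so it is positive definite. Suppose that $z^0\ne0$ and let $m:=z^0/\|z^0\|_1$ be the vector of nominal market shares. For equicorrelated costs, we can identify the leading constant in Theorem 8 in terms of the entropy-like quantity
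$$\mathcal H(m):=\sum_{i:\,m_i>0}m_i\sqrt{2\log(1/m_i)}.$$

**Proposition 11.** *In this setting, let $\Sigma=(1-r)I+rJ$ with $r\in[0,1)$. Then both models satisfy*
$$\sqrt{1-r}\,\mathcal H(m)-3\ \le\ \lim_{\varepsilon\to0}\frac{\rho^\bullet(\varepsilon)}{\varepsilon\|z^0\|_1}\ \le\ \sqrt{1-r}\,\mathcal H(m)+8\theta.$$

*Proof.* We apply Theorem 2 with $h_{z^0}(a)=(z^0)^\top a$. Write $\zeta_i=\sqrt r\,X+\sqrt{1-r}\,Y_i$ with independent standard Gaussians. For the upper bound, take $t:=3\theta\|z^0\|_\Sigma$ and
$$a_i:=3\theta\sqrt r+\sqrt{1-r}\,\big(\sqrt{2\log(1/m_i)}+3\theta\big)\qquad(m_i>0).$$
We have $\bar\Phi(x+y)\le e^{-x^2/2}\bar\Phi(y)$ for $x,y\ge0$. Hence, the probability that one of these rows or the condition $(z^0)^\top\zeta\le t$ fails is at most $3\bar\Phi(3\theta)\le3(1-p)/4$. The other rows can be given arbitrarily large margins at no cost. The bound follows from $3(\sqrt2+1)\le8$.

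For the lower bound, let $a\in W$ and $b:=a/\sqrt{1-r}$. The event $\{\zeta\le a,\ X\ge0\}$ has probability at least $1/4$ and implies $Y\le b$. By independence, $\prod_i\Phi(b_i)\ge1/2$, and so $\sum_i\bar\Phi(b_i)\le\log2$. On the support of $m$, put $x_i:=e^{-(b_i+1)^2/2}/m_i$. From $\bar\Phi(b_i)\ge\phi(b_i+1)$, we get $\sum_im_ix_i\le2$. Moreover,
$$2\log(1/m_i)=(b_i+1)^2+2\log x_i\le(b_i+1+x_i)^2.$$
Therefore $\mathcal H(m)\le m^\top b+3$, which completes the proof. □

For $n$ identical firms and fixed $r$ and $p$, the first-order price per unit of output thus grows like $\sqrt{2(1-r)\log n}$. Other correlations behave differently. Let identical firms be located on a line with $\Sigma_{ij}=\exp(-|i-j|/n)$. Then $m(B(i,r))\ge\min\{1,r^2/2\}$, and Theorem 8 bounds the price per unit by a universal multiple of $\theta$, for all $n$. In contrast, margins obtained from individual chance constraints and Boole's inequality satisfy $\sum_i\bar\Phi(a_i)\le1-p$. By the last part of the proof, they cost at least $\sqrt{2\log n}-3$ per unit, however the risk is allocated.

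Finally, we consider the numerical instance of Henrion and Schmidt (2026), with $M=I+J$, $\mu=(2,-1,-2,0,1)^\top$, and $r=1/2$. Here,
$$z^0=(0,0,1,0,0)^\top,\qquad w^0=(3,0,0,1,2)^\top,$$
so that $A=\{3\}$, $D=\{2\}$, and $\tau_2=\sqrt3/2$. Problem (9) has the solution $v_2^*=1/\sqrt3$, $v_3^*=-v_2^*/2$, with $Q=1/2$. Theorem 5 gives
$$z_2^\varepsilon=(1+o(1))\,\varepsilon\sqrt{\tfrac23\log(1/\varepsilon)},\qquad\rho^{\rm joint}(\varepsilon)=2\theta'\varepsilon+(1+o(1))\,\varepsilon^2\log(1/\varepsilon).$$
For every $p\in[3/4,1)$ and all sufficiently small $\varepsilon$, depending on $p$, exactly the firms 2 and 3 are active. Firm 2 enters because it is exactly at the margin of the nominal market. The reported computations show the same pattern at $\varepsilon=\sqrt{0.2}$, although our asymptotic result makes no claim about that particular noise level.

## 8. Conclusion

For Gaussian uncertainty in the vector of a solvable and strictly feasible LCP, the least relaxation has an exact first-order term. Up to universal factors, this term is determined by how nominal solutions or their multipliers are spread in the metric of the noise. For positive semi-definite S-matrices, the same functional describes the problem at every noise level, up to a rescaling of the noise.

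Several questions remain open. The constant $K$ is inherited from the majorizing measure theorem, and we have not tried to make it small enough for computations. We have not studied algorithms for (17), nor whether the joint model always selects a unique solution of a monotone LCP. Uncertain matrices and non-Gaussian distributions are not covered by our results.
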